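# The population represented by a determinantal sample in high dimensions, with consequences for scalable MADD

Claude

*Autonomous unpublished manuscript*

## Abstract

Determinantal point processes (DPPs) are widely used to select a small, diverse set of representatives from a large dataset. Recently, they were used to construct a scalable version of the Mean Absolute Difference of Distances (MADD), a dissimilarity designed for high-dimensional data. However, the belief that a DPP favors sparse regions comes from low dimensions. In this paper, we determine which population a Gaussian-kernel DPP sample of size $k$ represents when $k$ grows at most polynomially with the dimension $d$. Under a signal-plus-noise model, the sample coincides, apart from $o(k)$ points, with an independent sample from an explicit reweighting of the population. When $d^{\ell-1}\ll k\ll d^\ell$, the weight of an observation is the probability that a Poisson variable, with mean proportional to its noise variance, is at least $\ell$. Thus the DPP ignores location and prefers noisy observations, and the preference strengthens with $\ell$. A preference for rare clusters appears each time $k$ reaches an integer power of $d$, and then vanishes again. It follows that scalable MADD need not approximate MADD. We also give a scale problem where nearest neighbor classification is asymptotically perfect with MADD, and with randomly chosen representatives, but has limiting error $1/3$ with DPP representatives.

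## 1 Introduction

Many procedures for large datasets replace the observations $\mathbf X_1,\ldots,\mathbf X_n\in\mathbb R^d$ by $k\ll n$ representatives. A popular way of choosing them is the $k$-DPP (Kulesza and Taskar, 2012). It selects a set $S\subseteq\{1,\ldots,n\}$ of size $k$ with probability proportional to the principal minor $\det(L_S)$, where

$$L_{ii'}=\exp\{-\|\mathbf X_i-\mathbf X_{i'}\|^2/(2\sigma^2)\}.\tag{1}$$

Similar observations make this determinant small. So, in low dimensions, the selected points spread over the data cloud.

Ghosh et al. (2026) use this design in high-dimensional classification. For a set $\mathfrak X^\ast$ of training observations, they define

$$\rho_{\rm sc}(\mathbf u,\mathbf v)=\frac1{|\mathfrak X^\ast\setminus\{\mathbf u,\mathbf v\}|}\sum_{\mathbf z\in\mathfrak X^\ast\setminus\{\mathbf u,\mathbf v\}}\Big|\|\mathbf u-\mathbf z\|-\|\mathbf v-\mathbf z\|\Big|.\tag{2}$$

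When $\mathfrak X^\ast$ is the whole training sample, this is the MADD dissimilarity $\rho$ of Pal et al. (2016). The scalable version draws a $k$-DPP from each class, taking $\sigma$ to be the median pairwise distance within the class. The corresponding nearest neighbor classifiers are called NN-MADD and NN-MADD$_{\rm sc}$. The DPP is preferred to simple random sampling without replacement (SRSWOR) on the basis of bivariate examples, whereas the classifier is meant for large $d$. Since (2) is an unweighted average, its value depends on the composition of $\mathfrak X^\ast$. This raises a question: *in high dimensions, which population do the representatives represent?*

We answer this question when $k=o(n)$ and $k$ diverges at most polynomially in $d$. Table 1 illustrates the answer for two mixtures of two normal distributions, described in Section 2.3. In Example I, the smaller component has twice the variance of the larger one. It is over-represented, and the distortion grows as more representatives are taken. In Example II, the components have equal variances and are far apart. Here the DPP favors the smaller component when $k$ is of the order of $d,d^2,\ldots$, and it behaves like SRSWOR in between.

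**Table 1.** Limiting share (in %) of the smaller mixture component in a $k$-DPP sample, computed from Proposition 1.

| | Population | $1\ll k\ll d$ | $k=2d$ | $d\ll k\ll d^2$ | $k=d^2$ | $d^2\ll k\ll d^3$ |
|---|---|---|---|---|---|---|
| Example I | 25 | 34.9 | 42.0 | 49.4 | 56.6 | 65.0 |
| Example II | 10 | 10.0 | 17.5 | 10.0 | 20.2 | 10.0 |

Several earlier results bear on this question. Barthelmé et al. (2019) showed that the inclusion probabilities of a $k$-DPP are close to those of a DPP of random size, which are ridge leverage scores. In fixed dimension, Pauwels et al. (2018) showed that population leverage scores are asymptotically a decreasing function of the density, which supports the usual intuition. Barthelmé et al. (2023) treated a fixed dataset with diverging bandwidth. In high dimensions, Baccelli and O'Reilly (2018) studied the repulsion of stationary DPPs. Tremblay et al. (2019) observed numerically that, for isotropic normal data, DPP coresets lose their advantage over uniform sampling as $d$ grows. Product approximations for spanning trees and other determinantal processes were obtained by Mészáros and Peled (2026).

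Our analysis also draws on the theory of random kernel matrices. El Karoui (2010) described how high-dimensional noise rescales the entries of (1). Transitions at integer powers of $d$ are known in kernel regression (Ghorbani et al., 2021; Misiakiewicz, 2022), and we borrow from these works the idea of splitting a kernel by polynomial degree. They consider uniform data on a sphere or a hypercube, where symmetry gives every point the same population leverage score. To our knowledge, the limiting DPP design for a heterogeneous high-dimensional population has not been identified before.

The rest of the article proceeds as follows. In Section 2, we describe the limiting design and its dependence on $k$. Section 3 treats the approximation by random Fourier features. The consequences for scalable MADD are derived in Section 4, and Section 5 contains some concluding remarks. The longer proofs are given in the appendices.

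## 2 Limiting Behavior of the Representative Set

Representatives are selected separately from each class, so we consider a single population in this section. All limits are taken as $n\to\infty$, with $d=d_n\to\infty$ and $k=k_n$.

### 2.1 A Signal-Plus-Noise Model

Let the observations be independent and identically distributed (i.i.d.) copies of

$$\mathbf X=\sqrt d\,\Gamma\mathbf Y+\sqrt V\,\mathbf W+\boldsymbol\varepsilon.\tag{3}$$

Here $\mathbf Y$ is a low-dimensional location, such as a cluster center, and $V$ is a noise level. We call $\xi=(\mathbf Y,V)$ the *type* of the observation. Whenever we condition on the data, we condition on all the variables in (3). Our assumptions are the following.

**(A1)** The type has a fixed distribution $Q$ on $\mathbb R^r\times[0,\infty)$ with $Q(V>0)>0$. The non-random $d\times r$ matrix $\Gamma$ has orthonormal columns, and $\|\boldsymbol\varepsilon\|/\sqrt d\overset P\to0$.

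**(A2)** The vector $\mathbf W$ is independent of $\xi$ and has coordinates $W_a=\sqrt{\gamma_a}\,\zeta_a$. The $\zeta_a$ are i.i.d. from a fixed distribution with mean $0$ and variance $1$. The numbers $\gamma_1,\ldots,\gamma_d$ may depend on $d$ and lie in a fixed interval $[0,\bar\gamma]$. Their empirical distribution converges weakly to a distribution $H$ with mean $1$.

**(A3)** The bandwidth, which may depend on the data, satisfies $\sigma^2/d\overset P\to b\in(0,\infty)$.

**(A4)** We have $k=o(n)$. For some integer $\ell\ge1$, $k/d^{\ell-1}\to\infty$ and $\ell!\,k/d^\ell\to\theta\in[0,\infty)$.

No moment condition is placed on $Q$, and $\mathbf Y$ and $V$ may be dependent. By rotation invariance, correlated normal noise is covered, with the $\gamma_a$ as the eigenvalues of its covariance matrix. All the populations in Examples 1–7 of Ghosh et al. (2026) have the form (3). Any $k=o(n)$ that diverges and is bounded by a power of $d$ satisfies (A4) along a subsequence.

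For independent copies, we have $\|\mathbf W\|^2/d\overset P\to1$, $\mathbb E\langle\mathbf W,\mathbf W'\rangle^2\le\bar\gamma^2d$ and $\mathbb E\|\Gamma^\top\mathbf W\|^2\le r\bar\gamma$. Hence

$$d^{-1/2}\|\mathbf X-\mathbf X'\|-\delta(\xi,\xi')\overset P\to0,\quad\text{where }\ \delta(\xi,\xi')^2=\|\mathbf Y-\mathbf Y'\|^2+V+V'.\tag{4}$$

The proportion of pairwise distances below a given level is a U-statistic with variance $O(1/n)$. Therefore, the median bandwidth satisfies (A3) whenever $\delta(\xi,\xi')^2$ has a unique median $b>0$.

### 2.2 The Population Being Represented

Write

$$p_m(t)=e^{-t}t^m/m!,\qquad q_m(t)=\sum_{j\ge m}p_j(t)$$

for the Poisson probabilities and their tails. Let $\varphi$ be a map from $\mathbb R^r$ into a separable real Hilbert space $\mathcal H$ such that $\langle\varphi(\mathbf y),\varphi(\mathbf y')\rangle=\exp\{-\|\mathbf y-\mathbf y'\|^2/(2b)\}$. For $\xi=(\mathbf y,v)$, put

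$$\chi_m(\xi)=\sqrt{p_m(v/b)}\,\varphi(\mathbf y),\qquad\Omega_m=\int\chi_m\chi_m^\ast\,dQ,$$

where $xx^\ast$ denotes the operator $y\mapsto\langle x,y\rangle x$. Let $G$ be a product of $\ell$ independent variables with distribution $H$. Thus $\mathbb EG=1$, and $G=1$ for isotropic noise. For $c\ge0$, define

$$w_c(\xi)=q_{\ell+1}(v/b)+\mathbb E\Big[G\,\big\langle\chi_\ell(\xi),(I+cG\,\Omega_\ell)^{-1}\chi_\ell(\xi)\big\rangle\Big].\tag{5}$$

Note that $q_{\ell+1}(v/b)\le w_c(\xi)\le w_0(\xi)=q_\ell(v/b)$. Also,

$$c\int w_c\,dQ=c\,\mathbb E\,q_{\ell+1}(V/b)+\mathbb E\operatorname{tr}\big\{cG\Omega_\ell(I+cG\Omega_\ell)^{-1}\big\}$$

is continuous in $c$ and increases strictly from $0$ to $\infty$. Let $c$ be the unique solution of $c\int w_c\,dQ=\theta$, and set

$$w=w_c,\qquad\bar w=\int w\,dQ,\qquad dQ^\ast=(w/\bar w)\,dQ.$$

With these quantities, we can state our main result.

**Proposition 1.** *Assume (A1)–(A4), and let $S$ be the $k$-DPP with matrix (1). Given the data, let $B$ contain each index $i$ independently with probability $kw(\xi_i)/(n\bar w)$. Then $S$ and $B$ can be coupled, conditionally on the data, so that*

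$$\mathbb E\,|S\,\triangle\,B|=o(k).$$

*In particular, the inclusion probabilities $\pi_i=\mathbb P(i\in S\mid\text{data})$ satisfy*

$$\mathbb E\sum_{i=1}^n\Big|\pi_i-\frac kn\,\frac{w(\xi_i)}{\bar w}\Big|=o(k).\tag{6}$$

The proof is given in Appendix A. It also shows that $\operatorname{rank}L\ge k$ with probability tending to $1$. When this fails, $S$ may be taken to be any set of size $k$.

Unconditionally, $|B|$ is binomial with mean $k$. Given $B$, the selected types are i.i.d. from $Q^\ast$, and the noise vectors keep their original distribution. So $Q^\ast$ is the population that the DPP represents. The exceptional $o(k)$ points may still be useful, for instance in reaching a very small cluster, but they do not affect proportions.

### 2.3 Effect of the Number of Representative Observations

First suppose that $d^{\ell-1}\ll k\ll d^\ell$. Then $\theta=c=0$, and the weight is simply

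$$w(\mathbf y,v)=\mathbb P\{\mathrm{Poisson}(v/b)\ge\ell\}.\tag{7}$$

It involves neither the location $\mathbf y$ nor the density around it. The choice $k\asymp\sqrt d\log n$ of Ghosh et al. (2026) falls under this case with $\ell=1$, provided $\log n=o(\sqrt d)$ and $k=o(n)$. The weight is then $1-e^{-v/b}$.

**Proposition 2.** *Assume (A1)–(A4) with $\theta=0$.*

*(a) The $k$-DPP can be coupled with SRSWOR, given the data, with an expected symmetric difference of size $o(k)$ if and only if $V$ is almost surely constant.*

*(b) The noise level $V$ is stochastically larger under $Q^\ast$ than under $Q$, and it increases stochastically with $\ell$. If $Q(V>v)>0$, then $Q^\ast(V\le v)\to0$ as $\ell\to\infty$.*

*Proof.* (a) If $V$ is constant, then $B$ is independent of the data and is uniform given its size. Adding or deleting indices at random turns it into an SRSWOR sample, at an expected cost of $\mathbb E\big||B|-k\big|\le\sqrt k$. Conversely, such a coupling gives $\mathbb E\sum_i|\pi_i-k/n|=o(k)$. By (6), $q_\ell(V/b)$ is then almost surely constant, and $q_\ell$ is strictly increasing.

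(b) The first claim holds because $q_\ell$ is increasing. For the second, the likelihood ratio

$$\frac{q_{\ell+1}(t)}{q_\ell(t)}=\frac{\int_0^tx\,p_{\ell-1}(x)\,dx}{\ell\int_0^tp_{\ell-1}(x)\,dx}$$

increases in $t$. Finally, choose $v'>v$ with $Q(V\ge v')>0$. Since $p_\ell(t)\le q_\ell(t)\le t^\ell/\ell!$, we get $Q^\ast(V\le v)\le e^{v'/b}(v/v')^\ell/Q(V\ge v')\to0$. ∎

When $k\asymp d^\ell$, the location enters through the second term of (5). For two types and isotropic noise, this term is explicit. Let $\varphi_1,\varphi_2$ be unit vectors and put $\kappa=1-\langle\varphi_1,\varphi_2\rangle^2$. The operator $I+a_1\varphi_1\varphi_1^\ast+a_2\varphi_2\varphi_2^\ast$ has determinant $\Delta=1+a_1+a_2+\kappa a_1a_2$. Differentiating $\log\Delta$ in $a_1$ gives

$$\big\langle\varphi_1,(I+a_1\varphi_1\varphi_1^\ast+a_2\varphi_2\varphi_2^\ast)^{-1}\varphi_1\big\rangle=(1+\kappa a_2)/\Delta.\tag{8}$$

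Table 1 is obtained from (5), (7) and (8) for the next two populations. In both, the median bandwidth gives $b=2$.

**Example I.** The population is $0.25\,N_d(\boldsymbol\mu,2I)+0.75\,N_d(-\boldsymbol\mu,I)$ with $\|\boldsymbol\mu\|^2/d\to0.045$. Each class in Example 2 of Ghosh et al. (2026) has this form. For $\theta=0$, the smaller component gets the share

$$s_\ell=\frac{q_\ell(1)}{q_\ell(1)+3q_\ell(1/2)},$$

which increases to $1$ with $\ell$.

**Example II.** The population is $0.1\,N_d(\boldsymbol\mu,I)+0.9\,N_d(-\boldsymbol\mu,I)$ with $\|\boldsymbol\mu\|^2/d=25$. For $\theta=0$, the smaller component gets the share $0.1$.

For $\theta>0$, we apply (8) with $x=c\,p_\ell(1/2)$, $a_1=0.1x$ and $a_2=0.9x$. Since $a_2>a_1$, the smaller component has the larger weight. So its share exceeds $0.1$ at every power of $d$.

These oscillations do not die out. Put $\epsilon=q_{\ell+1}(1/2)/p_\ell(1/2)$ and take $\theta=2$. The equation for $c$ becomes $\epsilon x=(2+x)/\Delta$, and the share equals

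$$\tfrac12\big\{0.1\,\epsilon x+a_1(1+\kappa a_2)/\Delta\big\}.$$

As $\ell\to\infty$, we have $\epsilon\to0$, which forces $x\to\infty$ and $\epsilon x\to0$. Hence the limiting share at $k=2d^\ell/\ell!$ approaches $1/2$, although it returns to $0.1$ between any two powers.

**Remark 1.** Changing the radial kernel does not remove the bias. Suppose that (1) is replaced by $\int\exp\{-u\|\mathbf X_i-\mathbf X_{i'}\|^2/(2\sigma^2)\}\,\Lambda(du)$ for a distribution $\Lambda$ on $(0,\infty)$. This includes the Laplace, Matérn and rational quadratic kernels. Let $\chi_m(\xi)$ be the element $u\mapsto\sqrt{p_m(uv/b)}\,\varphi(\sqrt u\,\mathbf y)$ of $L^2(\Lambda;\mathcal H)$, and replace $q_m(v/b)$ by $\int q_m(uv/b)\,\Lambda(du)$. Then Proposition 1 remains valid. Indeed, the approximation (13) in its proof holds for each $u$ and can be integrated by bounded convergence, and the remaining steps are unchanged. For $\theta=0$, the weight is again a strictly increasing function of $v$ alone.

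## 3 Selection Based on Random Fourier Features

For massive datasets, Ghosh et al. (2026) replace $L$ by the approximation of Rahimi and Recht (2007),

$$\widehat L_{ii'}=\frac1D\sum_{m=1}^D\cos\langle\boldsymbol\omega_m,\mathbf X_i-\mathbf X_{i'}\rangle.$$

Given the data, the frequencies $\boldsymbol\omega_m$ are i.i.d. $N_d(\mathbf 0,\sigma^{-2}I)$. The resulting sample represents the same population, even when $D$ is much smaller than $n$.

**Proposition 3.** *Assume (A1)–(A4) and $k=o(D)$. Then (6) holds for the $k$-DPP with matrix $\widehat L$, where $\pi_i$ is conditional on the data and the frequencies.*

The proof is given in Appendix B.

## 4 Theoretical Behavior of the Scalable Classifier

Now consider $J$ independently sampled classes, each satisfying (A1)–(A4), with a common $\Gamma$. Class $j$ has $n_j$ training observations, $k_j$ representatives and type distribution $Q_j$. Suppose that $n_j/\sum_{j'}n_{j'}$ and $k_j/\sum_{j'}k_{j'}$ both converge to $\alpha_j>0$. Put $Q=\sum_j\alpha_jQ_j$ and $Q^\ast=\sum_j\alpha_jQ_j^\ast$. For a distribution $P$ of types, define

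$$\varrho_P(\xi,\xi')=\int\big|\delta(\xi,\eta)-\delta(\xi',\eta)\big|\,P(d\eta).$$

**Proposition 4.** *Let $\mathbf X$ be a training observation with a fixed index, and let $\mathbf Z$ be an independent test observation from one of the classes. Then*

$$d^{-1/2}\rho(\mathbf Z,\mathbf X)-\varrho_Q(\xi_{\mathbf Z},\xi_{\mathbf X})\overset P\to0\quad\text{and}\quad d^{-1/2}\rho_{\rm sc}(\mathbf Z,\mathbf X)-\varrho_{Q^\ast}(\xi_{\mathbf Z},\xi_{\mathbf X})\overset P\to0.$$

*The same holds with random Fourier features if $\max_jk_j=o(D)$.*

*Proof.* For the $i$-th observation $\mathbf X_{ji}$ of class $j$, put

$$a_i=d^{-1/2}\big|\|\mathbf Z-\mathbf X_{ji}\|-\|\mathbf X-\mathbf X_{ji}\|\big|,\qquad\bar a_i=\big|\delta(\xi_{\mathbf Z},\xi_{ji})-\delta(\xi_{\mathbf X},\xi_{ji})\big|.$$

These are bounded by $d^{-1/2}\|\mathbf Z-\mathbf X\|$ and $\delta(\xi_{\mathbf Z},\xi_{\mathbf X})$, respectively, and both bounds are $O_P(1)$. So we may truncate all of them at a large constant, and the term with $\mathbf X_{ji}=\mathbf X$ is negligible. For the other terms, (4) gives $\mathbb E|a_i-\bar a_i|\to0$.

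Let $S_j$ be the set selected from class $j$. By the concentration inequality (F3) of Appendix A, followed by (6),

$$\frac1{k_j}\sum_{i\in S_j}a_i=\frac1{k_j}\sum_i\pi_ia_i+o_P(1)=\frac1{n_j}\sum_i\frac{w_j(\xi_{ji})}{\bar w_j}\,\bar a_i+o_P(1).$$

The law of large numbers and a sum over $j$ give the second claim. The first follows in the same way, with equal weights. ∎

The theory of Ghosh et al. (2026) assumes that $\widetilde\beta_n(\mathbf Z)=d^{-1/2}\max_{\mathbf X}|\rho_{\rm sc}(\mathbf Z,\mathbf X)-\rho(\mathbf Z,\mathbf X)|$ converges to $0$ in probability. They bound its fluctuation part rigorously, and support the vanishing of its bias part by a heuristic argument and simulations. Proposition 4 shows that the assumption fails in their first two examples. In both, we take $\theta=0$ and $\alpha_1=\alpha_2$.

Their Example 1 compares a normal distribution with a multivariate $t$ distribution. Here $\mathbf Y=\mathbf 0$, and $V$ is non-degenerate in the second class. For $v\ne v'$, the integrand $|\sqrt{v+u}-\sqrt{v'+u}|$ strictly decreases in $u$, while the weight $q_\ell(u/b)$ strictly increases. Hence $\varrho_{Q^\ast}<\varrho_Q$ at every pair of distinct noise levels.

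Their Example 2 consists of two copies of Example I with orthogonal mean vectors. Take $\xi,\xi'$ to be the two types of one class. The integrand averages to

$$\tfrac12\big(\sqrt{3.18}-\sqrt2+\sqrt{3.09}-\sqrt{2.09}\big)\approx0.3406$$

over the two types with $v=1$, and to

$$\tfrac12\big(2-\sqrt{3.18}+\sqrt{4.09}-\sqrt{3.09}\big)\approx0.2406$$

over the two types with $v=2$. Thus $\varrho_Q-\varrho_{Q^\ast}\approx0.1\,(s_\ell-1/4)$, which is $0.010$, $0.024$ and $0.040$ for $\ell=1,2,3$. The first of these values is small enough to be hard to see in a simulation.

A biased dissimilarity may still rank the neighbors correctly. Our last example shows that the preference for noisy observations can also change the classification.

**Example III.** For $j=1,2$, class $j$ has the distribution $\frac13N_d(\mathbf 0,jI)+\frac23N_d(\mathbf 0,jd^{-2}I)$. The two classes are equally likely and have $n$ training observations each.

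The second class is the first one multiplied by $\sqrt2$. So this is a pure scale problem, the kind of problem for which MADD was designed.

**Proposition 5.** *In Example III, suppose that $\log n=O(\log d)$, and take $k$ representatives from each class, where $\sqrt d\ll k\ll\min(d,n)$. Then the misclassification probability converges to*

*(a) $0$ for NN-MADD;*

*(b) $0$ for NN-MADD$_{\rm sc}$ with SRSWOR representatives;*

*(c) $1/3$ for NN-MADD$_{\rm sc}$ with $k$-DPP representatives and the median bandwidth.*

The recommended size $k\asymp\sqrt d\log n$ lies in this range when, for instance, $n\ge d$. Although the tight component carries two thirds of each class, the DPP takes at most one point from it. On that component, $\rho_{\rm sc}$ then behaves like the Euclidean distance and inherits its failure under scale differences. The proof is given in Appendix B.

## 5 Concluding Remarks

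In this paper, we have shown that a Gaussian-kernel DPP on high-dimensional signal-plus-noise data is, to first order, an independent sampling design with explicit weights. Between the integer powers of the dimension, these weights depend only on the noise level. In that range, the DPP matches SRSWOR when the noise level is constant and is biased otherwise. The bias carries over to scalable MADD, and it can affect the classifier.

Our results are asymptotic, and we have not studied how quickly the limits are approached. Example III uses a diverging ratio of scales, so it shows that a failure is possible, not that it is common. We have not treated $k$ proportional to $n$, or $k$ growing faster than every power of $d$. The deterministic variant of the $k$-DPP that Ghosh et al. (2026) use during cross-validation also needs a separate analysis.

## Appendices

Appendix A contains two lemmas and the proof of Proposition 1. Propositions 3 and 5 are proved in Appendix B. We write $\|\cdot\|$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_1$ for the operator, Hilbert–Schmidt and trace norms.

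## A Mathematical Details for the Limiting Design

For a positive semi-definite $n\times n$ matrix $A$, let $\Psi(A)$ be the random set with $\mathbb P\{\Psi(A)=S\}=\det(A_S)/\det(I+A)$. It is a DPP with marginal kernel $K(A)=I-(I+A)^{-1}$, that is, $\mathbb P\{S\subseteq\Psi(A)\}=\det K(A)_S$. Its size is a sum of independent Bernoulli variables, so

$$\operatorname{Var}|\Psi(A)|\le\mathbb E|\Psi(A)|=\operatorname{tr}K(A)\le\operatorname{tr}A.$$

Conditioned on having size $j$, it is the $j$-DPP of $A$, which is unchanged when $A$ is multiplied by a positive constant (Kulesza and Taskar, 2012). We use three further published facts.

**(F1)** DPPs with marginal kernels $0\preceq K\preceq K'\preceq I$ can be coupled so that the first is contained in the second (Lyons, 2014, Theorem 2.9).

**(F2)** For $j<\operatorname{rank}A$, the $j$-DPP and the $(j+1)$-DPP of $A$ can be coupled so that the first is contained in the second. This holds because DPPs are strongly Rayleigh (Borcea et al., 2009, Proposition 3.5 and Theorem 4.19).

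**(F3)** Call $f$ *1-Lipschitz* if $|f(S)-f(S')|\le|S\triangle S'|$. For such an $f$ and a $j$-DPP $S$, we have $\mathbb P\{|f(S)-\mathbb Ef(S)|\ge a\}\le2e^{-a^2/(8j)}$ (Pemantle and Peres, 2014, Theorem 3.1).

For two random sets, let $\mathcal W(S,S')$ be the minimum of $\mathbb E|S\triangle S'|$ over all couplings. This is a metric on their distributions. When the sets depend on data, $\mathcal W$ refers to the conditional distributions given the data. The idea of bounding such distances through monotone couplings is taken from Lyons and Thom (2016).

**Lemma 1.** *Let $A$, $A'$ and $N$ be positive semi-definite.*

*(a) $\mathcal W(\Psi(A),\Psi(A+N))\le\min(\operatorname{rank}N,\operatorname{tr}N)$.*

*(b) $\mathcal W(\Psi(A),\Psi(A'))\le\|A-A'\|_1$.*

*(c) If $k\le\operatorname{rank}A$, the $k$-DPP $S$ of $A$ can be coupled with $\Psi(A)$ so that one of them always contains the other. Hence $\mathcal W(S,\Psi(A))\le\mathbb E\big||\Psi(A)|-k\big|$.*

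*(d) If $f$ is 1-Lipschitz, then $\operatorname{Var}f(\Psi(A))\le17\operatorname{tr}A$.*

*Proof.* The matrix $K(A+N)-K(A)=(I+A)^{-1}-(I+A+N)^{-1}$ lies between $0$ and $I$. By (F1), the distance in (a) is at most its trace. Its rank is at most $\operatorname{rank}N$, and its trace equals

$$\int_0^1\operatorname{tr}\{N(I+A+uN)^{-2}\}\,du\le\operatorname{tr}N.$$

This proves (a). For (b), apply (a) twice, comparing both matrices with $A+(A'-A)_+=A'+(A'-A)_-$.

For (c), compose the couplings in (F2) to get a chain $S_0\subset S_1\subset\cdots$, where $S_j$ is a $j$-DPP. Stopping the chain at an independent index distributed as $|\Psi(A)|$ produces $\Psi(A)$.

For (d), integrating (F3) gives $\operatorname{Var}f(S_j)\le16j$. The chain shows that $j\mapsto\mathbb Ef(S_j)$ is 1-Lipschitz. So the total variance is at most $16\,\mathbb E|\Psi(A)|+\operatorname{Var}|\Psi(A)|$. ∎

The next lemma gives conditions under which a DPP is close to an independent design.

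**Lemma 2.** *Let $(\xi_i,\psi_i)$, $1\le i\le n$, be i.i.d. copies of $(\xi,\psi)$, where $\psi$ takes values in a separable real Hilbert space. Put $\Sigma_\xi=\mathbb E(\psi\psi^\ast\mid\xi)$ and $\Sigma=\mathbb E\Sigma_\xi$. Let $C\ge1$ and $0<s\le n/C$. Suppose that, almost surely,*

$$\|\psi\|^2\le C,\qquad\|\Sigma_\xi\|\le C/s,\qquad\sup_{N=N^\ast,\ \|N\|\le1}\operatorname{Var}\big(\langle\psi,N\psi\rangle\mid\xi\big)\le\epsilon^2.$$

*Put $z=s/n$, $A_{ii'}=z\langle\psi_i,\psi_{i'}\rangle$ and $u(\xi)=\operatorname{tr}\{\Sigma_\xi(I+s\Sigma)^{-1}\}$. Let $B_u$ contain each $i$ independently with probability $zu(\xi_i)$. Then, for a constant $C'$ depending only on $C$,*

$$\mathbb E\,\mathcal W(\Psi(A),B_u)\le C's\big(\epsilon+s^{-1/2}+\sqrt{s/n}\big).$$

*Proof.* First fix the data, and write $\Psi=\Psi(A)$. Generate both sets one index at a time, using the same uniform variable for the two decisions at each index. This coupling and Jensen's inequality give

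$$\begin{aligned}\mathcal W(\Psi,B_u)&\le\sum_i\mathbb E\big|\mathbb P(i\in\Psi\mid\Psi\cap\{1,\ldots,i-1\})-zu(\xi_i)\big|\\&\le\sum_i\mathbb E\big|\mathbb P(i\in\Psi\mid\Psi\setminus\{i\})-zu(\xi_i)\big|.\end{aligned}\tag{9}$$

Fix $i$. For $S\not\ni i$, let $\Pi_S$ be the projection onto the orthogonal complement of $\{\psi_j:j\in S\}$, and put $r_i(S)=\langle\psi_i,\Pi_S\psi_i\rangle\le C$. Since $\det A_{S\cup\{i\}}=zr_i(S)\det A_S$,

$$\mathbb P(i\in\Psi\mid\Psi\setminus\{i\}=S)=\frac{zr_i(S)}{1+zr_i(S)}.$$

Let $\Psi'$ be the process built from the other $n-1$ points. Its normalizing constant is at most $\det(I+A)$, so $\mathbb P(\Psi\setminus\{i\}=S)\le(1+Cz)\,\mathbb P(\Psi'=S)$. As $Cz\le1$, the $i$-th term of (9) is at most

$$2z\,\mathbb E|r_i(\Psi')-u(\xi_i)|+C^2z^2.\tag{10}$$

Put $\widehat R=(I+z\sum_{j\ne i}\psi_j\psi_j^\ast)^{-1}$ and $R=(I+s\Sigma)^{-1}$. We need the known identity $\mathbb E(\Pi_{\Psi'}\mid\text{data})=\widehat R$ (see Dereziński et al., 2020). To verify it, append a vector $x$ to the family $\{\sqrt z\,\psi_j\}_{j\ne i}$, and sum the Gram determinants of the subfamilies containing $x$. This gives

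$$\sum_{S\not\ni i}\det(A_S)\langle x,\Pi_Sx\rangle=\det(\widehat R^{-1}+xx^\ast)-\det(\widehat R^{-1})=\det(\widehat R^{-1})\,\langle x,\widehat Rx\rangle,$$

and $\det(\widehat R^{-1})$ is the normalizing constant of $\Psi'$.

Now we average over the data as well. Write

$$r_i(\Psi')-u(\xi_i)=\big\{r_i(\Psi')-\operatorname{tr}(\Sigma_{\xi_i}\Pi_{\Psi'})\big\}+\operatorname{tr}\{\Sigma_{\xi_i}(\Pi_{\Psi'}-\widehat R)\}+\operatorname{tr}\{\Sigma_{\xi_i}(\widehat R-R)\}.$$

The projection $\Pi_{\Psi'}$ is independent of $(\xi_i,\psi_i)$. So the first term has mean absolute value at most $\epsilon$.

The second term has mean zero given the data. Adding an index to $S$ changes $\Pi_S$ by a projection of rank at most one, and hence changes $\operatorname{tr}(\Sigma_{\xi_i}\Pi_S)$ by at most $C/s$. By Lemma 1(d) and $\operatorname{tr}A\le Cs$, this term has conditional variance at most $17C^3/s$.

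For the third term, $\|\Sigma_{\xi_i}\|_{\rm F}^2\le\|\Sigma_{\xi_i}\|\operatorname{tr}\Sigma_{\xi_i}\le C^2/s$. The resolvent identity and independence give

$$\mathbb E\|\widehat R-R\|_{\rm F}^2\le z^2\,\mathbb E\Big\|\sum_{j\ne i}(\psi_j\psi_j^\ast-\Sigma)-\Sigma\Big\|_{\rm F}^2\le C^2s^2/n.$$

So the third term has mean absolute value at most $C^2\sqrt{s/n}$. We insert the three bounds in (10) and sum over $i$. Since $z\le\sqrt z$, the lemma follows. ∎

**Proof of Proposition 1.** Put $s=k/\bar w$, $z=s/n$ and $T=V/b$. By (A4) and the choice of $c$,

$$s/d^{\ell-1}\to\infty,\qquad s/n\to0,\qquad\ell!\,s/d^\ell\to c.\tag{11}$$

In the first three steps, we show that

$$\mathbb E\,\mathcal W(\Psi(zL),B)=o(k).\tag{12}$$

*Step 1: Simplifying the features.* For $\mathbf x$ in a Euclidean space, let $\Phi(\mathbf x)=e^{-\|\mathbf x\|^2/2}(\mathbf x^\nu/\sqrt{\nu!})_\nu$, where $\nu$ runs over all multi-indices. Then $\langle\Phi(\mathbf x),\Phi(\mathbf x')\rangle=e^{-\|\mathbf x-\mathbf x'\|^2/2}$, and

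$$\|\Phi(\mathbf x)-\Phi(\mathbf x')\|^2\le\min(2,\|\mathbf x-\mathbf x'\|^2),\qquad\Phi(\mathbf y,\mathbf x)=\Phi(\mathbf y)\otimes\Phi(\mathbf x).$$

We take $\varphi(\mathbf y)=\Phi(\mathbf y/\sqrt b)$. The map $\iota\mathbf x=(\Gamma^\top\mathbf x,\ \mathbf x-\Gamma\Gamma^\top\mathbf x)$ is an isometry into $\mathbb R^r\times\mathbb R^d$. So $L$ is the Gram matrix of the vectors $\Phi(\iota\mathbf X_i/\sigma)$. Such a vector has one block in $\mathcal H$ for each monomial in $d$ variables. We identify a square-free monomial with a set $F\subseteq\{1,\ldots,d\}$.

Fix a large integer $M>\ell$. The constants in $O(\cdot)$ below may depend on $M$. Let $\tilde\zeta_a$ be the variable $\zeta_a\mathbf 1\{|\zeta_a|\le M\}$, standardized to have mean $0$ and variance $1$, and put $\widetilde W_a=\sqrt{\gamma_a}\,\tilde\zeta_a$. For $|F|=m$, define

$$h_F=\Big(\frac{m!}{d^m}\Big)^{1/2}\prod_{a\in F}\widetilde W_a,\qquad\lambda_F=\mathbb Eh_F^2=\frac{m!}{d^m}\prod_{a\in F}\gamma_a.$$

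The $m$-tuples with a repeated index form a fraction $O(1/d)$ of all $m$-tuples. Hence, for $m\le M$,

$$\sum_{|F|=m}h_F^2=\big(\|\widetilde{\mathbf W}\|^2/d\big)^m+O(1/d).$$

This sum is bounded and converges to $1$ in probability. Let $P_M$ be the projection onto the first $M$ coordinates of $\mathcal H$. Define two orthogonal vectors, with all unlisted blocks equal to zero:

$$\psi^-=\big(h_F\,P_M\chi_{|F|}(\xi)\big)_{|F|<\ell},\qquad\psi=\big(h_F\,\chi_{|F|}(\xi)\big)_{\ell\le|F|\le M}.$$

We claim that

$$\eta_M^2:=\limsup_{n\to\infty}\ \max_i\ \mathbb E\big\|\Phi(\iota\mathbf X_i/\sigma)-\psi_i^--\psi_i\big\|^2\longrightarrow0\quad\text{as }M\to\infty.\tag{13}$$

To see this, we make four replacements and record the mean squared error of each in the feature space.

1. Replace $\iota\mathbf X/\sigma$ by $(\mathbf Y/\sqrt b,\sqrt{T/d}\,\mathbf W)$. The difference is $o_P(1)$ by (A1), (A3) and $\mathbb E\|\Gamma^\top\mathbf W\|^2\le r\bar\gamma$. So the error tends to $0$.
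2. Replace $\mathbf W$ by $\widetilde{\mathbf W}$. Conditioning on $T$, we see that the error is at most $\mathbb E\min\{2,\ T\bar\gamma\,\mathbb E(\zeta_1-\tilde\zeta_1)^2\}$.
3. With $\mathbf x=\sqrt{T/d}\,\widetilde{\mathbf W}$, replace $\Phi(\mathbf x)$ by $g=(\sqrt{p_{|F|}(T)}\,h_F)_{|F|\le M}$. For $|F|\le M$, the $F$-th coordinate of $\Phi(\mathbf x)$ is $e^{(T-\|\mathbf x\|^2)/2}g_F$, and $\|\mathbf x\|^2-T\overset P\to0$. So both $\|g\|^2$ and $\langle g,\Phi(\mathbf x)\rangle$ equal $1-q_{M+1}(T)+o_P(1)$. By boundedness, the error tends to $\mathbb E\,q_{M+1}(T)$.
4. Apply $P_M$ to the blocks with $|F|<\ell$. The upper limit of the error is at most $\mathbb E\|\varphi(\mathbf Y)-P_M\varphi(\mathbf Y)\|^2$.

Each of these bounds tends to $0$ as $M\to\infty$, which proves (13).

Let $A^-$ and $A$ be $z$ times the Gram matrices of the $\psi_i^-$ and the $\psi_i$, respectively. For operators $U$ and $U'$ defined on $\mathbb R^n$, we have $\|U^\ast U-U'^\ast U'\|_1\le(\|U\|_{\rm F}+\|U'\|_{\rm F})\|U-U'\|_{\rm F}$. By the Cauchy–Schwarz inequality,

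$$\limsup_n\ s^{-1}\,\mathbb E\|zL-A^--A\|_1\le\eta_M(2+\eta_M).$$

Moreover, $\operatorname{rank}A^-\le M\sum_{m<\ell}\binom dm=o(s)$ by (11). So Lemma 1(a) and (b) yield

$$\limsup_n\ s^{-1}\,\mathbb E\,\mathcal W(\Psi(zL),\Psi(A))\le\eta_M(2+\eta_M).\tag{14}$$

*Step 2: Checking the conditions of Lemma 2.* The norm of $\psi$ is bounded. The variables $h_F$ are independent of $\xi$, and $\mathbb Eh_Fh_{F'}=0$ for $F\ne F'$. Therefore $\Sigma_\xi$ and $\Sigma$ are block diagonal, with blocks

$$\lambda_F\,\chi_{|F|}(\xi)\chi_{|F|}(\xi)^\ast\quad\text{and}\quad\lambda_F\,\Omega_{|F|},\qquad\ell\le|F|\le M.\tag{15}$$

In particular, $\|\Sigma_\xi\|=O(d^{-\ell})=O(1/s)$.

It remains to bound the variance of quadratic forms. Bounds of this kind appear in Bryson et al. (2021); here a direct argument is short. Let $E_a$ be the projection onto the blocks with $a\in F$ and $\ell\le|F|\le M$, so that $\sum_aE_a\preceq MI$. Resampling $\tilde\zeta_a$ changes $\psi$ by a vector $\Delta_a$ in the range of $E_a$. At most $d^{m-1}$ sets of size $m$ contain $a$, so $\|\Delta_a\|^2=O(1/d)$. For self-adjoint $N$ with $\|N\|\le1$, the Efron–Stein inequality gives

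$$\begin{aligned}\operatorname{Var}(\langle\psi,N\psi\rangle\mid\xi)&\le\frac12\sum_a\mathbb E\Big[\big(2\langle\Delta_a,E_aN\psi\rangle+\langle\Delta_a,N\Delta_a\rangle\big)^2\,\Big|\,\xi\Big]\\&\le O(1/d)\,\mathbb E\Big[\sum_a\|E_aN\psi\|^2\,\Big|\,\xi\Big]+O(1/d)=O(1/d).\end{aligned}$$

Hence, by Lemma 2 and (11),

$$\mathbb E\,\mathcal W(\Psi(A),B_u)=o(s).\tag{16}$$

*Step 3: Identifying the weight.* By (15),

$$u(\xi)=\sum_{m=\ell}^M\ \sum_{|F|=m}\lambda_F\,\big\langle\chi_m(\xi),(I+s\lambda_F\Omega_m)^{-1}\chi_m(\xi)\big\rangle.$$

Consider the measure that puts mass $m!/d^m$ at $\prod_{a\in F}\gamma_a$ for each $F$ of size $m$. It is supported on $[0,\bar\gamma^m]$, and it converges weakly to the distribution of a product of $m$ independent variables from $H$. By (11), $m!\,s/d^m$ tends to $c$ if $m=\ell$, and to $0$ if $m>\ell$.

So the term with $m=\ell$ converges to the expectation in (5), and each term with $m>\ell$ converges to $\|\chi_m(\xi)\|^2=p_m(T)$. Thus $u(\xi)\to w(\xi)-q_{M+1}(T)$, pointwise and boundedly. Coupling the two independent designs index by index, we get

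$$s^{-1}\,\mathbb E\,\mathcal W(B_u,B)\le\mathbb E|u(\xi)-w(\xi)|\longrightarrow\mathbb E\,q_{M+1}(T).$$

Combining this with (14) and (16), and letting $M\to\infty$, proves (12).

*Step 4: Fixing the size.* Unconditionally, $|B|$ is binomial with mean $k$. So (12) gives

$$\mathbb E\big||\Psi(zL)|-k\big|=o(k).\tag{17}$$

The sequence $2k$ also satisfies (A4), and the size of $\Psi(zL)$ never exceeds $\operatorname{rank}L$. Applying (17) to $2k$, with its own value of $z$, shows that $\mathbb P(\operatorname{rank}L\ge k)\to1$.

On this event, Lemma 1(c), (17) and (12) bound the expectation of $\mathcal W(S,B)$ by $o(k)$. Off this event, we use $\mathcal W(S,B)\le k+s=O(k)$. This proves the first assertion. Finally, the sum in (6) is at most $\mathcal W(S,B)$. ∎

## B Additional Mathematical Details

**Proof of Proposition 3.** Take $s$ and $z$ as above, and put $K=K(zL)$, $\widehat K=K(z\widehat L)$ and $N=z(\widehat L-L)$. The matrix $N$ has zero diagonal. Given the data, each entry of $\widehat L$ is unbiased for the corresponding entry of $L$, with variance at most $1/D$. So $\mathbb E\|N\|_{\rm F}^2\le s^2/D$. By the resolvent identity,

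$$\widehat K-K=(I-\widehat K)N(I-K)=N-\widehat KN-(I-\widehat K)NK.$$

Both $\|K\|_{\rm F}^2$ and $\|\widehat K\|_{\rm F}^2$ are at most $zn=s$. The absolute diagonal entries of a matrix sum to at most its trace norm, so

$$\mathbb E\sum_i|\widehat K_{ii}-K_{ii}|\le2\sqrt s\ \mathbb E\|N\|_{\rm F}\le2s\sqrt{s/D}=o(k).$$

Together with (12), this gives $\mathbb E\sum_i|\widehat K_{ii}-zw(\xi_i)|=o(k)$.

The conditional variance of $|\Psi(z\widehat L)|$ is at most $s$, so $\mathbb E\big||\Psi(z\widehat L)|-k\big|=o(k)$. As in Step 4, it follows that $\operatorname{rank}\widehat L\ge k$ with probability tending to $1$. Lemma 1(c) then gives $\mathbb E\sum_i|\pi_i-\widehat K_{ii}|=o(k)$. ∎

**Proof of Proposition 5.** Every observation, including the test observation $\mathbf Z$, has the form $\sqrt v\,\mathbf W$ with $\mathbf W$ standard normal. Call it *wide* if $v\in\{1,2\}$ and *tight* if $v\in\{d^{-2},2d^{-2}\}$. We condition on the value of $v$ for $\mathbf Z$, and write $j_0$ for its class.

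Put $\tau=\sqrt{\log d/d}$. By Bernstein's inequality and a union bound, with probability tending to $1$,

$$\|\mathbf W\|^2=d\{1+O(\tau)\},\qquad\langle\mathbf W,\mathbf W'\rangle=O(\tau d),\qquad\|\mathbf X-\mathbf X'\|=\sqrt{d(v+v')}\,\{1+O(\tau)\},\tag{18}$$

uniformly over all pairs of distinct observations. We also use that all four values of $v$ occur in the training sample with probability tending to $1$.

Consider any representative set in which the proportion of wide points stays away from zero. Suppose that $\mathbf Z$ and a training observation $\mathbf X$ have the same $v$, or are both tight. Then every summand in (2) is $o(\sqrt d)$. In all other cases, each wide representative contributes at least a fixed multiple of $\sqrt d$. Hence a wide $\mathbf Z$ is classified correctly, and the nearest neighbor of a tight $\mathbf Z$ is tight.

From now on, let $\mathbf Z$ be tight, and let $\mathbf X$ be a tight observation from class $j$. By (18), a tight representative from class $j'$ contributes

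$$d^{-1/2}\big\{|\sqrt{j_0+j'}-\sqrt{j+j'}|+o(1)\big\}.\tag{19}$$

For a wide representative $\mathbf U$, put $\widehat{\mathbf U}=\mathbf U/\|\mathbf U\|$. We have $\|\mathbf U-\mathbf X\|=\|\mathbf U\|-\langle\mathbf X,\widehat{\mathbf U}\rangle+O(\|\mathbf X\|^2/\|\mathbf U\|)$, and similarly for $\mathbf Z$. So $\mathbf U$ contributes

$$|\langle\mathbf X-\mathbf Z,\widehat{\mathbf U}\rangle|+O(d^{-3/2}),\tag{20}$$

which is $O(\sqrt{\log d}/d)=o(d^{-1/2})$ by (18).

*Parts (a) and (b).* In the full sample and in the SRSWOR sample, the proportions of wide and tight points converge to $1/3$ and $2/3$. By (19) and (20), the dissimilarity is uniformly $o(d^{-1/2})$ if $j=j_0$, and is at least a fixed multiple of $d^{-1/2}$ otherwise. So a tight $\mathbf Z$ is also classified correctly.

*Part (c).* Class $j$ has the form (3), with $V=j$ for wide points, and with $V=0$ and $\boldsymbol\varepsilon=\sqrt j\,\mathbf W/d$ for tight points. The variable $V+V'$ takes the values $0,j,2j$ with probabilities $4/9,4/9,1/9$. So (A3) holds with $b=j$, and (A4) holds with $\ell=1$ and $\theta=0$.

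We first show that, with probability tending to $1$, each class supplies at most one tight representative. Take $z=2k/(n\bar w)$. By (17) applied to $2k$, and by Lemma 1(c), the $k$-DPP can be coupled to lie inside $\Psi(zL)$ with probability tending to $1$. Since $K(zL)\preceq zL$, two given tight points both belong to $\Psi(zL)$ with conditional probability at most

$$z^2(1-L_{ii'}^2)\le z^2\|\mathbf X_i-\mathbf X_{i'}\|^2/\sigma^2.$$

By (18), the sum of these bounds over all tight pairs is $O_P(k^2/d^2)=o_P(1)$.

So the wide points form a proportion $1-o(1)$ of the representatives. By (19), the tight representatives add only $O(d^{-1/2}/k)=o(1/d)$ to $\rho_{\rm sc}(\mathbf Z,\mathbf X)$. For a set $\mathcal U$ of wide points, put

$$g(\mathbf X,\mathcal U)=\frac1{2k}\sum_{\mathbf U\in\mathcal U}d\,|\langle\mathbf X-\mathbf Z,\widehat{\mathbf U}\rangle|.$$

Let $\mathcal S$ be the set of wide representatives. By (20), uniformly over tight $\mathbf X$,

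$$d\,\rho_{\rm sc}(\mathbf Z,\mathbf X)=\{1+o(1)\}\,g(\mathbf X,\mathcal S)+o_P(1).\tag{21}$$

Let $\mathcal B$ be the union of the two independent samples from Proposition 1, with the couplings constructed independently of $\mathbf Z$. The set $\mathcal B$ contains only wide points, and its indices are independent of all the vectors $\mathbf W$. Also, $|\mathcal B|/(2k)\overset P\to1$ and $|\mathcal S\triangle\mathcal B|=o_P(k)$.

Given these indices and the tight observations, the directions $\widehat{\mathbf U}$, $\mathbf U\in\mathcal B$, are i.i.d. uniform on the sphere. For a unit vector $\mathbf e$, the variable $\sqrt d\,\langle\mathbf e,\widehat{\mathbf U}\rangle$ is sub-Gaussian uniformly in $d$, has variance $1$, and converges in distribution to $N(0,1)$. Put $\mu_j=\mathbb E|N(0,j+j_0)|$, so that $\mu_1<\mu_2$. Since $\log n=o(k)$, Bernstein's inequality, a union bound and (18) give

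$$g(\mathbf X,\mathcal B)=\mu_j+o_P(1),\qquad\frac1{2k}\sum_{\mathbf U\in\mathcal B}d^2\langle\mathbf X-\mathbf Z,\widehat{\mathbf U}\rangle^2=j+j_0+o_P(1),$$

uniformly over tight $\mathbf X$. By the Cauchy–Schwarz inequality, removing $o_P(k)$ points from $\mathcal B$ has a negligible effect. Hence $g(\mathbf X,\mathcal S\cap\mathcal B)=\mu_j+o_P(1)$ uniformly. In particular, $g(\mathbf X,\mathcal S)\ge\mu_2-o_P(1)$ for all tight $\mathbf X$ from class 2.

Next, we average over the tight observations of class 1. With probability tending to $1$, there are at least $n/2$ of them. For each wide $\mathbf U$, the variables $d\langle\mathbf X,\widehat{\mathbf U}\rangle$ are i.i.d. standard normal. So, with probability tending to $1$, their mean absolute value is at most $1$ for all wide $\mathbf U$ simultaneously. The average of $g(\mathbf X,\mathcal S\setminus\mathcal B)$ is then at most

$$\frac1{2k}\sum_{\mathbf U\in\mathcal S\setminus\mathcal B}\big(1+d\,|\langle\mathbf Z,\widehat{\mathbf U}\rangle|\big).$$

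The vector $\mathbf Z$ is independent of the training data and of $(\mathcal S,\mathcal B)$. So this quantity has conditional mean at most $3|\mathcal S\setminus\mathcal B|/(2k)=o_P(1)$. Hence some tight $\mathbf X$ from class 1 satisfies $g(\mathbf X,\mathcal S)\le\mu_1+o_P(1)$.

By (21), a tight test observation is assigned to class 1 with probability tending to $1$, whichever class it comes from. Wide test observations are classified correctly. The limiting error is therefore the probability that $\mathbf Z$ is a tight observation from class 2, which is $\frac12\cdot\frac23=\frac13$. ∎
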